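# A short correctness proof for the modular evaluation of HEX-programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs let answer set programs consult external sources. The framework of Eiter, Fink, Ianni, Krennwallner, Redl and Schüller evaluates them by cutting a non-ground program into units, which may share constraints, and joining the models of the units. Its main results are the Generalized Splitting Theorem and the correctness of the algorithm BuildAnswerSets. We derive both from one decomposition theorem, which has a direct proof from the definition of answer sets and one elementary lemma. The setting is the original one: external atoms depend only on their inputs, input predicates are given by name, and the algorithm calls a correct grounder and solver. We use evaluation graphs in their intended sense, where each rule has one unit that covers all its dependencies. Under a weaker reading of the original definition, we show that the algorithm is unsound. Our proof dispenses with the invariant of the original proof, which can fail when constraints are shared.

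## 1 Introduction

Logic programs often need information that is stored or computed elsewhere. HEX-programs (Eiter et al. 2005) supply it through external atoms. For instance, the rule

$$\mathit{pay}(\mathit{ride}) \leftarrow \&\mathit{fare}[\mathit{go}]()$$

sends the extension of $\mathit{go}$ to a source, which reports whether the chosen means of transport costs money. Since the answer depends on the model under construction, it is useful to evaluate such programs piece by piece.

The classical tool for this is the Splitting Set Theorem of Lifschitz and Turner (1994), which Eiter et al. (2006) carried over to HEX-programs. Eiter et al. (2016), cited below as [E], developed it into a framework in which the pieces, called units, form an acyclic graph and may have constraints in common. They prove a Generalized Splitting Theorem [E, Theorem 2] and, as the final result of their development, that the algorithm BuildAnswerSets returns exactly the answer sets [E, Theorem 6].

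The route to the latter is long. It leads through two splitting theorems, two theorems that identify splits inside the graph, and a theory of interpretation graphs and answer set graphs. This machinery serves to interpret every intermediate result as an answer set of the subprogram below a unit. We show that no such interpretation is needed. Our contributions, in the setting fixed in Sections 2 and 3, are the following.

- We prove that the answer sets of a program are the unions of *solutions*, which select one output per unit in a compatible way (Theorem 1). The proof treats all units at once. Its minimality step adapts a known argument on unfounded sets (Eiter et al. 2013).

- We obtain the Generalized Splitting Theorem as the case of two units (Theorem 2).

- We prove that BuildAnswerSets is sound and complete, given a correct grounder and solver (Theorem 3). Soundness uses only the join test at the final unit, and completeness follows a single solution through the graph.

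- We give a program of three rules which shows how the definition of evaluation graphs must be read, and that the invariant used in [E] does not hold in general.

Section 2 recalls the language, and Section 3 introduces dependencies and evaluation graphs. Section 4 contains the three theorems. We discuss earlier work and the definitions in Section 5 and conclude in Section 6. Appendix A contains all proofs. They use no result of [E] or of any other paper.

## 2 Language Overview

### 2.1 HEX Syntax

A *term* is a constant or a variable. An *ordinary atom* has the form $p(t_1,\dots,t_n)$, with a predicate name $p$ and terms $t_i$. An *external atom* has the form $\&g[\mathbf Y](\mathbf X)$, with lists $\mathbf Y$ and $\mathbf X$ of input and output terms. Each input position of $\&g$ is declared either as a constant input or as a *predicate input* of a certain arity. Predicate inputs are filled with predicate names rather than variables, as is implicit in [E, Definition 5] (see Section 5.2).

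A *rule* $r$ is an expression

$$\alpha_1\vee\dots\vee\alpha_k \leftarrow \beta_1,\dots,\beta_n,\ \mathit{not}\,\beta_{n+1},\dots,\mathit{not}\,\beta_m,$$

where the $\alpha_i$ are ordinary atoms and the $\beta_j$ are ordinary or external atoms. Its head is $H(r)=\{\alpha_1,\dots,\alpha_k\}$. Its body $B(r)$ has the positive part $B^+(r)=\{\beta_1,\dots,\beta_n\}$ and the negative part $B^-(r)=\{\beta_{n+1},\dots,\beta_m\}$. Rules with empty head are *constraints*. A *program* is a set of rules. Its finiteness matters only for the algorithm in Section 4.3.

### 2.2 HEX Semantics

We fix a possibly infinite set of constants, which includes those that external sources may introduce. We write $\mathit{grnd}(P)$ for the set of ground instances of the rules of $P$, and $\mathit{gh}(P)$ for the set of atoms in their heads. An *interpretation* $I$ is a set of ground ordinary atoms, and $\mathit{facts}(I)=\{a\leftarrow{} \mid a\in I\}$.

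A ground ordinary atom is true in $I$ if it belongs to $I$. The truth value of a ground external atom is given by an oracle. We say that a ground ordinary atom *reads* itself, and that a ground external atom *reads* the ground atoms whose predicate and arity are those of one of its predicate inputs. As in [E, Section 3.1], oracles are *extensional*: the value of an atom in $I$ depends only on which of the atoms it reads belong to $I$. An external predicate is *monotonic* if its ground atoms stay true when the interpretation grows.

For a ground rule $\rho$, we write $I\models B(\rho)$ if all atoms of $B^+(\rho)$ and no atom of $B^-(\rho)$ are true in $I$. We call $I$ a *model* of $P$, written $I\models P$, if $I$ meets $H(\rho)$ whenever $\rho\in\mathit{grnd}(P)$ and $I\models B(\rho)$.

**Definition 1 (answer set).** The *FLP-reduct* (Faber et al. 2004) of $P$ with respect to $I$ is $fP^I=\{\rho\in\mathit{grnd}(P)\mid I\models B(\rho)\}$. The set $\mathcal{AS}(P)$ of *answer sets* consists of all $I$ that are $\subseteq$-minimal models of $fP^I$.

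Two facts follow at once.

- **(F1)** $I\models fP^I$ iff $I\models P$, and in this case every rule of $fP^I$ has a head atom in $I$.
- **(F2)** Every $I\in\mathcal{AS}(P)$ is a subset of $\mathit{gh}(P)$, because $I\cap\mathit{gh}(P)$ is a model of $fP^I$ by (F1).

**Example 1 (Day Trip).** The following program $P_{\mathit{trip}}$ plans an outing that costs nothing:

$$\begin{array}{ll}
r_1\colon\ \mathit{go}(\mathit{bike})\vee \mathit{go}(\mathit{taxi})\leftarrow & \qquad r_3\colon\ \mathit{pay}(\mathit{lunch})\vee\mathit{picnic}\leftarrow\\
r_2\colon\ \mathit{pay}(\mathit{ride})\leftarrow\&\mathit{fare}[\mathit{go}]() & \qquad c_4\colon\ \leftarrow \mathit{pay}(X)
\end{array}$$

The external atom is monotonic and is true in $I$ iff $\mathit{go}(\mathit{taxi})\in I$. The only answer set is $\{\mathit{go}(\mathit{bike}),\mathit{picnic}\}$.

## 3 Rule Dependencies and Evaluation Graphs

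We now recall how programs are decomposed, and state the one lemma that we need.

### 3.1 Rule Dependencies

A body atom $a$ *refers to* a head atom $b$ if $a$ is ordinary and unifies with $b$, or if $a$ is external and has a predicate input with the predicate and arity of $b$. Variables of different rules are renamed apart for unification.

**Definition 2 (rule dependencies; [E, Definition 9]).** Let $r,s$ be distinct rules of $P$. Each occurrence of an atom $a$ in the body of $r$ that refers to an atom of $H(s)$ yields a dependency. It is *monotonic*, written $r\to_m s$, if the occurrence is positive and $a$ is ordinary or has a monotonic external predicate. Otherwise it is *nonmonotonic*, written $r\to_n s$. In addition, $r\to_m s$ holds if an atom of $H(r)$ unifies with an atom of $H(s)$. In all these cases, $r$ *depends on* $s$.

### 3.2 Evaluation Graphs

Consider a directed graph $(U,E)$ whose vertices, the *units*, carry programs. We use the same letter for a unit and its program, and let $\mathit{preds}(u)=\{v\mid (u,v)\in E\}$. A unit $u$ *sees* a rule if that rule belongs to $u$ or to a unit in $\mathit{preds}(u)$.

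**Definition 3 (evaluation graph; [E, Definition 14]).** An *evaluation graph* of $P$ is a finite acyclic graph $\mathcal E=(U,E)$ of units such that

- (a) $P=\bigcup_{u\in U}u$;
- (b) each non-constraint of $P$ belongs to only one unit;
- (c) if $r\in u$ and $r\to_n s$, then $u$ sees $s$; and
- (d) each $r\in P$ belongs to a unit that sees all $s$ with $r\to_m s$.

We call a unit as in (d) a *home* of $r$. By (c), a home of $r$ sees every rule on which $r$ depends. By (b), the unit containing a non-constraint is its home. A constraint may have further copies in units that are not homes.

Condition (d) is stated as [E] explains it, and we return to its wording in Section 5.2. In [E], units must also satisfy a safety condition that makes grounding possible. This is relevant only in Section 4.3.

**Example 2 (ctd.).** The dependencies of $P_{\mathit{trip}}$ are $r_2\to_m r_1$, $c_4\to_m r_2$ and $c_4\to_m r_3$. The units $u_1=\{r_1\}$, $u_2=\{r_2,c_4\}$ and $u_3=\{r_3,c_4\}$ with edges $(u_2,u_1)$ and $(u_3,u_2)$ form an evaluation graph. The only home of $c_4$ is $u_3$.

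The part of an interpretation $I$ that is visible at $u$ is

$$I|_u = I\cap\Big(\mathit{gh}(u)\cup\bigcup_{v\in \mathit{preds}(u)}\mathit{gh}(v)\Big).$$

**Lemma 1 (Locality).** *Let $(U,E)$ be an evaluation graph of $P$.*

1. *The sets $\mathit{gh}(u)$, $u\in U$, are pairwise disjoint.*
2. *Let $I\subseteq\mathit{gh}(P)$, and let $\rho$ be a ground instance of $r\in u$. Then $I|_u\models B(\rho)$ implies $I\models B(\rho)$. The converse holds if $u$ is a home of $r$.*

## 4 Decomposition and Evaluation

We first describe answer sets in terms of single units (Section 4.1). We then apply this description to splitting (Section 4.2) and to model building (Section 4.3).

### 4.1 Solutions of an Evaluation Graph

The possible outputs of a unit $u$ on input $I$ are

$$\mathit{out}(u,I)=\{X\setminus I\mid X\in\mathcal{AS}(u\cup\mathit{facts}(I))\}.$$

**Definition 4 (solution).** A *solution* of an evaluation graph $(U,E)$ is a family $(O_u)_{u\in U}$ of interpretations such that, for every $u\in U$,

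$$O_u\in\mathit{out}(u,I_u),\qquad\text{where } I_u=\bigcup_{v\in\mathit{preds}(u)}O_v .$$

**Theorem 1 (Decomposition Theorem).** *Let $P$ be a HEX-program as in Section 2, and let $\mathcal E=(U,E)$ be an evaluation graph of $P$ as in Definition 3. Then*

$$\mathcal{AS}(P)=\Big\{\bigcup_{u\in U}O_u \;\Big|\; (O_u)_{u\in U}\text{ is a solution of }\mathcal E\Big\}.$$

Intuitively, a smaller model of the global reduct is detected at the first unit where it drops an atom. Conversely, dropping atoms at one unit cannot violate the reducts of the other units, whose heads remain true.

**Example 3 (ctd.).** We have $\mathit{out}(u_2,\{\mathit{go}(\mathit{taxi})\})=\emptyset$, owing to the copy of $c_4$ in $u_2$. The only solution is $O_{u_1}=\{\mathit{go}(\mathit{bike})\}$, $O_{u_2}=\emptyset$, $O_{u_3}=\{\mathit{picnic}\}$.

### 4.2 Generalized Splitting

**Definition 5 ([E, Definitions 11 and 12]).** A set $R\subseteq P$ is a *rule splitting set* of $P$ if its rules depend only on rules in $R$. A *generalized bottom* of $P$ with respect to $R$ is a set $B$ with $R\subseteq B\subseteq P$ such that $B\setminus R$ consists of constraints whose nonmonotonic dependencies all lead into $B$.

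The programs $B$ and $P\setminus R$ form an evaluation graph with one edge, so Theorem 1 specializes as follows.

**Theorem 2 (Generalized Splitting Theorem; [E, Theorem 2]).** *Let $P$ be a HEX-program as in Section 2, with a rule splitting set $R$ and a generalized bottom $B$ with respect to $R$. Then $M\in\mathcal{AS}(P)$ iff $M\in\mathcal{AS}((P\setminus R)\cup\mathit{facts}(X))$ for some $X\in\mathcal{AS}(B)$.*

The choice $B=R$ gives the plain Splitting Theorem [E, Theorem 1].

### 4.3 Answer Set Building

The algorithm takes an evaluation graph of a finite program with a *final unit* $u_{\mathit{final}}$, that is, an empty unit with an edge to every other unit. It builds a second graph, consisting of input and output vertices (*i-vertices* and *o-vertices*). Each vertex $m$ is placed at a unit and labeled with an interpretation $\mathit{int}(m)$. In both graphs, a vertex counts as reachable from itself, in agreement with the example run in [E, Appendix B].

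**Definition 6 (FAI and join; [E, Definitions 15 and 18]).** A unit $w\neq u$ is a *first ancestor intersection unit* (FAI) of $u$ if there are two different paths from $u$ to $w$ that share only their endpoints. Consider a tuple that consists of one o-vertex at each unit of $\mathit{preds}(u)$. Its *join is defined* at $u$ if, for each FAI $w$ of $u$, exactly one o-vertex at $w$ is reachable from the members of the tuple.

To evaluate a unit $u$ on input $I$, the algorithm grounds $u\cup\mathit{facts}(I)$, solves the result, and deletes $I$ from each answer set. We make the same assumptions on these backends as [E, Properties 1 and 2]. On the programs passed to it, the grounder returns a finite ground program with the same answer sets, and the solver returns exactly these answer sets. (Liberal domain-expansion safety of units is required in [E] to provide such a grounder.) Each evaluation therefore returns the finite set $\mathit{out}(u,I)$.

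**Algorithm BuildAnswerSets** ([E, Algorithm 2]). Start with no vertices. Process the units in any order in which each $u$ comes after all units of $\mathit{preds}(u)$. At unit $u$, do the following.

1. For each tuple $(m_v)_{v\in\mathit{preds}(u)}$, with $m_v$ an o-vertex at $v$, whose join is defined at $u$: create an i-vertex at $u$ with label $\bigcup_v\mathit{int}(m_v)$ and an edge to each $m_v$.
2. If $u=u_{\mathit{final}}$, return the labels of the i-vertices at $u$.
3. For each i-vertex $m$ at $u$ and each $O\in\mathit{out}(u,\mathit{int}(m))$: create an o-vertex at $u$ with label $O$ and an edge to $m$.

If $u$ has no predecessors, step 1 creates one i-vertex with label $\emptyset$ from the empty tuple.

**Theorem 3 (Soundness and Completeness; [E, Theorem 6]).** *Let $P$ be a finite HEX-program as in Section 2, and let $\mathcal E$ be an evaluation graph of $P$ as in Definition 3 with a final unit. With a grounder and solver as above, BuildAnswerSets terminates on $\mathcal E$ and returns $\mathcal{AS}(P)$.*

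The key observation is that every edge $(u,v)$ with $u\neq u_{\mathit{final}}$ forms a triangle with $u_{\mathit{final}}$. Hence $v$ is a FAI of $u_{\mathit{final}}$, and the last join checks compatibility along all edges.

**Example 4 (ctd.).** Add a final unit to the graph of Example 2. Its FAIs are $u_1$ and $u_2$. The algorithm creates two o-vertices at $u_1$ and one each at $u_2$ and $u_3$, so two tuples are tested at $u_{\mathit{final}}$. The one containing $\mathit{go}(\mathit{taxi})$ reaches both o-vertices at $u_1$ and is rejected. The other yields $\{\mathit{go}(\mathit{bike}),\mathit{picnic}\}$.

## 5 Related Work and Discussion

We first relate the proof to its predecessors, and then examine the definitions on which it depends.

### 5.1 Related Work

#### 5.1.1 Evaluation of HEX-Programs

The framework, the algorithm, and the statements of Theorems 2 and 3 are taken from [E]. That paper builds on Eiter et al. (2011) and Schüller (2012); see also Redl (2014). Its proof is the closest to ours, and we know of no shorter earlier proof of Theorem 3. The two proofs compare as follows.

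| Task | In [E] | Here |
|---|---|---|
| Comparing reducts | Theorem 1, extended in Theorem 2 | Lemma 1 and Theorem 1 |
| Passing from one split to a graph | Proposition 1, Theorems 3 and 4 | not needed |
| Showing that joins preserve interpretation graphs | Proposition 4 | not needed |
| Showing that joins preserve answer set graphs | Proposition 5 | not needed |
| Identifying the output | Proposition 6 and an induction with a semantic invariant | the triangle observation and an induction along one solution |

#### 5.1.2 Splitting and Modularity

Our solutions are modeled on, and named after, the solutions with respect to splitting sequences of Lifschitz and Turner (1994). Ferraris (2011) proves a splitting theorem for propositional theories, under a different reduct and without external atoms.

Describing answer sets as unions of compatible local answer sets is the idea of the module theorems of Oikarinen and Janhunen (2008) and Janhunen et al. (2009). The latter is proved through completion and loop formulas. These theorems allow negative cycles between modules, which Theorem 1 does not. They do not treat external atoms, or copies of a constraint that see only part of the relevant input.

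#### 5.1.3 Unfounded Sets

The sets of atoms removed in our minimality argument are unfounded sets (Leone et al. 1997; Faber 2005), and localizing such sets to a component is a known technique. For ground HEX-programs, Eiter et al. (2013, Proposition 3) select the first strongly connected component that meets an unfounded set. We borrow this choice and apply it to units that see only part of the interpretation. For two units, our minimality step is also the exchange of models that underlies the proof of [E, Theorem 1]. The simplification comes from performing this step once for the whole graph, after which the algorithm can be analyzed without reference to reducts.

### 5.2 Remarks on the Definitions

**Condition (d).** The formal clause in [E, Definition 14(d)] chooses a unit for each dependency $r\to_m s$, so that the unit could vary with $s$. The explanation attached to that clause, and the example after it, choose one unit for all dependencies of $r$. Definition 3 follows the latter reading. The former would make Theorem 3 false.

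**Example 5.** Let $Q$ consist of the facts $a\leftarrow$ and $b\leftarrow$ and the constraint $c\colon\ \leftarrow a,b$. Take $v_1=\{a\leftarrow,\ c\}$, $v_2=\{b\leftarrow,\ c\}$ and a final unit, with no edge between $v_1$ and $v_2$. Each dependency of $c$ is covered at some unit, but $c$ has no home. The algorithm returns $\{a,b\}$, whereas $Q$ has no answer set.

**The original invariant.** The proof of [E, Theorem 6] maintains that the label of each i-vertex at $u$, together with all labels reachable from it, is an answer set of the union of the units below $u$. This can fail even under the intended reading of (d).

**Example 6 (ctd.).** Add the unit $v_3=\{c\}$, with edges to $v_1$ and $v_2$ and an edge from the final unit. Now $v_3$ is a home of $c$, and we have an evaluation graph. As $v_3$ has no FAIs, the algorithm creates an i-vertex at $v_3$ with label $\{a,b\}$. But $v_1\cup v_2=Q$ has no answer set. So the invariant fails here, as does [E, Proposition 5]. The returned result is nevertheless correct, since $\mathit{out}(v_3,\{a,b\})=\emptyset$.

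**Predicate inputs.** In [E, Definition 5], a predicate input creates a dependency only if it equals the predicate of a head atom. This presupposes that the input is not a variable. Otherwise, consider the rules $d(p)\leftarrow$, $\ q\leftarrow d(X),\&\mathit{id}[X]()$ and $p\leftarrow$, where $\&\mathit{id}$ returns the truth value of its nullary input. The first two rules would form a rule splitting set, and splitting would lose $q$. Variables can be admitted by letting such an input refer to all head atoms of the declared arity. Our proofs then apply unchanged.

## 6 Conclusion

In the setting of [E], with evaluation graphs read as intended, the Generalized Splitting Theorem and the correctness of BuildAnswerSets both follow from one local description of answer sets. The description rests on three properties: units have disjoint heads, a rule is evaluated exactly at its home, and a copy of a constraint can fire elsewhere only if it fires globally.

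### 6.1 Outlook

By Theorem 1, any procedure that enumerates the solutions of an evaluation graph computes the answer sets. This may help to verify other evaluation strategies, such as the streaming algorithm of [E, Appendix C], which we have not treated.

## Appendix A Proofs

### Proof of Lemma 1 (Locality)

(1) Suppose that $\mathit{gh}(u)$ and $\mathit{gh}(v)$ meet, where $u\neq v$. Then some non-constraints $r\in u$ and $s\in v$ have unifiable head atoms. By (b), they are distinct and lie in no other units. They depend on each other, so $u$ sees $s$ and $v$ sees $r$. This gives both edges $(u,v)$ and $(v,u)$, contradicting acyclicity.

(2) A body atom of $\rho$ that reads no atom of $I\setminus I|_u$ has the same value in $I$ and in $I|_u$. Now consider an occurrence of a body atom that reads some $b\in I\setminus I|_u$. Since $I\subseteq\mathit{gh}(P)$, the atom $b$ is a ground head atom of some $s\in P$. Since $b\notin I|_u$, the unit $u$ does not see $s$. In particular $s\neq r$, so the corresponding occurrence in $r$ yields a dependency of $r$ on $s$.

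If $u$ is a home of $r$, this is impossible, and the body has the same value in $I$ and $I|_u$. In general, (c) forces the dependency to be monotonic. The occurrence is then positive, and its atom is ordinary or monotonic, so it stays true when $I|_u$ grows to $I$. ∎

### Proof of Theorem 1 (Decomposition Theorem)

By (F2), answer sets of $P$ are subsets of $\mathit{gh}(P)$, and solutions satisfy $O_u\subseteq\mathit{gh}(u)$. By Lemma 1(1), the families with $O_u\subseteq\mathit{gh}(u)$ correspond one-to-one to the sets $M\subseteq\mathit{gh}(P)$, via $M=\bigcup_u O_u$ and $O_u=M\cap\mathit{gh}(u)$. Fix such an $M$ and its family, and let $I_u$ be as in Definition 4. Since $M|_u$ is the disjoint union of $I_u$ and $O_u$, we have to show that

$$M\in\mathcal{AS}(P)\quad\text{iff}\quad M|_u\in\mathcal{AS}(u\cup\mathit{facts}(I_u))\ \text{ for all }u\in U. \tag{A1}$$

*Models.* Suppose that $M\models P$, and let $\rho\in\mathit{grnd}(u)$ with $M|_u\models B(\rho)$. By Lemma 1(2), $M\models B(\rho)$. So $M$ contains a head atom of $\rho$, and this atom lies in $O_u\subseteq M|_u$. Thus $M|_u\models u$.

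Conversely, suppose that $M|_u\models u$ for all $u$, and let $\rho$ be a ground instance of $r\in P$ with $M\models B(\rho)$. At a home $u$ of $r$, Lemma 1(2) gives $M|_u\models B(\rho)$. So $M|_u$, and hence $M$, contains a head atom of $\rho$. Thus $M\models P$.

We may therefore assume that $M\models P$ and $M|_u\models u$ for all $u$, as otherwise both sides of (A1) are false. Only minimality remains to be compared.

*Reducts.* By (F1), the reducts $fu^M$ and $fu^{M|_u}$ contain only instances of non-constraints, and $u$ is the home of these rules. By Lemma 1(2), the two reducts are equal, and each of their bodies has the same value in $J$ and $J|_u$ for every $J\subseteq M$. Their heads lie in $\mathit{gh}(u)$, where $J$ and $J|_u$ agree. Hence

$$J\models fu^M\quad\text{iff}\quad J|_u\models fu^{M|_u}\qquad\text{for all }J\subseteq M. \tag{A2}$$

Moreover, $fP^M=\bigcup_u fu^M$, and the reduct of $u\cup\mathit{facts}(I_u)$ with respect to $M|_u$ is $fu^{M|_u}\cup\mathit{facts}(I_u)$.

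*Minimality.* Let $J\subsetneq M$ be a model of $fP^M$. As the graph is finite and acyclic, some unit $u$ has $O_u\not\subseteq J$ while $O_v\subseteq J$ for all $v\in\mathit{preds}(u)$. Then $I_u\subseteq J|_u\subsetneq M|_u$, and $J|_u\models fu^{M|_u}$ by (A2). So the right side of (A1) fails at $u$.

Conversely, let $K\subsetneq M|_u$ be a model of $fu^{M|_u}\cup\mathit{facts}(I_u)$ for some $u$. Then $D=M|_u\setminus K$ is a nonempty subset of $O_u$. Put $J=M\setminus D$. Since $J|_u=K$, we have $J\models fu^M$ by (A2). For $v\neq u$, every rule of $fv^M$ has a head atom in $O_v$ by (F1), and $O_v\subseteq J$. So $J\subsetneq M$ is a model of $fP^M$, and the left side of (A1) fails. ∎

### Proof of Theorem 2 (Generalized Splitting Theorem)

Take the units $u=B$ and $v=P\setminus R$ with the edge $(v,u)$. They cover $P$ and share only the constraints in $B\setminus R$, which gives (a) and (b). The unit $v$ sees all of $P$. The unit $u$ sees every rule on which a rule of $R$ depends, and every rule on which a rule of $B\setminus R$ depends nonmonotonically. So (c) holds, and (d) holds with home $u$ for the rules of $R$ and home $v$ for all others.

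The solutions of this evaluation graph are the pairs $(O_u,O_v)=(X,M\setminus X)$ with $X\in\mathcal{AS}(B)$ and $M\in\mathcal{AS}((P\setminus R)\cup\mathit{facts}(X))$. As $X\subseteq M$, the union of such a pair is $M$. Now apply Theorem 1. ∎

### Proof of Theorem 3 (Soundness and Completeness)

Each unit is processed once and receives finitely many vertices, and $u_{\mathit{final}}$ comes last. So the algorithm terminates. By Theorem 1, it suffices to show that the returned labels are the unions of solutions. Since $u_{\mathit{final}}$ is empty, the condition of Definition 4 at this unit just says that $O_{u_{\mathit{final}}}=\emptyset$.

*Soundness.* Let a returned label come from the tuple $(m_u)_{u\neq u_{\mathit{final}}}$. Put $O_u=\mathit{int}(m_u)$ and $O_{u_{\mathit{final}}}=\emptyset$, so that the label is $\bigcup_u O_u$.

Fix $u\neq u_{\mathit{final}}$. The vertex $m_u$ was created in step 3 from an i-vertex $m$, which was created in step 1 from some tuple $(m'_v)_{v\in\mathit{preds}(u)}$. For $v\in\mathit{preds}(u)$, the paths $(u_{\mathit{final}},v)$ and $(u_{\mathit{final}},u,v)$ show that $v$ is a FAI of $u_{\mathit{final}}$. Both $m_v$ and $m'_v$ are reachable from the final tuple, whose join is defined, so $m'_v=m_v$. Hence $\mathit{int}(m)=I_u$, and $O_u\in\mathit{out}(u,I_u)$ by step 3. Thus $(O_u)_{u\in U}$ is a solution.

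*Completeness.* Let $(O_u)_{u\in U}$ be a solution. Along the processing order, we choose at each $u\neq u_{\mathit{final}}$ an o-vertex $m_u$ with label $O_u$, such that the o-vertices reachable from $m_u$ are exactly the $m_w$ with $w$ reachable from $u$.

Suppose that the algorithm turns to a unit $u$, and that the choice has been made for all earlier units. The o-vertices reachable from the tuple $(m_v)_{v\in\mathit{preds}(u)}$ are then exactly the $m_w$ with $w\neq u$ reachable from $u$. Every FAI of $u$ is such a $w$. So the join is defined, and step 1 creates from this tuple an i-vertex with label $I_u$.

If $u\neq u_{\mathit{final}}$, step 3 attaches to this i-vertex an o-vertex with label $O_u$. It has the required property, and we take it as $m_u$. If $u=u_{\mathit{final}}$, step 2 returns the label $I_u$, which is the union of the solution. ∎
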